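# From Record-Level to Expert-Level Privacy for Heterogeneous Experts: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often pools the logs of experts who behave differently and whose strategies are private. Known generic reductions from record-level to expert-level (user-level) differential privacy require all contributors to sample from one distribution. We give a reduction for arbitrary unknown distributions $P_1,\dots,P_m$. Let $C=\int\max_iP_i$, and let each expert hold $N$ records. A record-level private learner that reaches constant accuracy with high confidence from $n$ records becomes $(\varepsilon,\delta)$ expert-level private with
$$\tilde O\Big(\big(C+\sqrt{(C-1)n}+n/\sqrt N\big)/\varepsilon\Big)$$
experts. Privacy holds on every dataset, and the experts' policies are never queried or estimated. For offline RL with Bellman-complete classes of log-cardinality $d$, we prove a matching lower bound. At constant horizon, accuracy and concentrability, the number of experts needed is $\tilde\Theta(\min\{d,\,1+\sqrt{(C-1)d}+d/\sqrt N\}/\varepsilon)$. The reduction is information-theoretic.

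## 1 INTRODUCTION

Sharma et al. (2025) introduced offline RL with *expert-level privacy*, in which the learned policy must hide the whole contribution of any one behavioural policy. They observed that data which many experts could have produced is cheap to protect. To recognize such data, their algorithm queries the experts' policies, and it needs discrete actions and a minimum action probability. They leave open whether these assumptions can be removed and what utility can be guaranteed.

Behind both questions is a more basic one: how many experts does private learning need when the experts differ? Suppose a task needs $n$ records under record-level privacy. Taking one record from each of about $n/\varepsilon$ experts then suffices. If the experts are identical and have ample data, $\tilde O(1/\varepsilon)$ of them suffice (Ghazi et al., 2021; 2023; Bun et al., 2023). Offline RL lies between these cases, because different experts act in a shared environment. Their data overlap, but in a large state space the overlap cannot be learned from the logs.

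**Contributions:** We show that overlap can be used without being learned.

- We give a black-box reduction from record-level to expert-level privacy for heterogeneous experts (Theorems 5.1 and 6.5). For bounded $C$ and $N\ge n$, it lowers the number of experts from $n/\varepsilon$ to $\tilde O(\sqrt n/\varepsilon)$. It applies to general statistical tasks.
- We obtain a suboptimality guarantee for expert-level private offline RL with general function approximation (Theorem 7.2). It allows continuous states and actions, as well as deterministic or history-dependent experts. It uses only logged data.
- We prove that the dependence on $C$, $N$, $\varepsilon$ and the size of the class is optimal up to logarithms (Theorem 7.3). In particular, any fixed amount of heterogeneity makes the number of experts grow polynomially in $d$, however much data each one holds.

**Our Algorithm:** We run the given learner on about $n$ records pooled from a random set of experts. Deleting an expert from a set is *unstable* if it noticeably changes the law of the learner's output. A set is penalized for the unstable steps along its worst sequence of deletions, and this penalty alone gives privacy. For utility, we show that no sequence of deletions has many unstable steps.

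**Motivation:** The environment often bounds $C$ by itself. In a block MDP with $k$ latent states and $A$ actions, $C\le kA$ for every population of experts, whatever the observation space and horizon. A whole trajectory may identify its author, but $C$ depends only on single transitions.

**Note on Scope:** The reduction takes exponential time and, like that of Ghazi et al. (2023), uses the learner's exact output probabilities. Logarithmic factors are not optimized. We do not claim optimal dependence on horizon, accuracy or concentrability.

## 2 RELATED WORK

**Comparison to Prior Work on Private RL:** Qiao and Wang (2023) protect single trajectories in tabular and linear offline RL. He and Zhou (2026) protect single episodes in online RL with general function approximation, by applying the exponential mechanism to a Bellman loss. The consensus analysis of Sharma et al. (2025) treats the policies as the database and uses the randomness of the trajectories. Our guarantee holds for every realized dataset, which implies the policy-level guarantee.

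**Comparison to User-Level Reductions:** The closest result is due to Ghazi et al. (2023), who save a factor $\sqrt N$ in users when all users share one distribution. This is our case $C=1$. Levy et al. (2021) allow users who are very close in total variation, and Cummings et al. (2022) study heterogeneous mean estimation. We know of no earlier generic reduction that saves users under constant heterogeneity.

**Background on the Techniques:** Privacy wrappers based on deletions appear in Kohli and Laskowski (2023), Linder et al. (2025) and Afzali et al. (2026). Subsampling with deletion-monotone weights is used in arXiv:2612.50950, and Moran and Yan (2026) penalize a rank by powers of $\delta$. Our chain score builds on these ideas.

Coverability and its potential argument are due to Xie et al. (2023). Lemma 6.2 is a version with the exact constant, which produces the factor $C-1$. The second step of Lemma 6.1 is a variance-sensitive form of "privacy implies perfect generalization" (Cummings et al., 2016; Ghazi et al., 2023). Our RL learner privatizes the Bellman-consistent pessimism of Xie et al. (2021). The lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) in its score form (Cai et al., 2023).

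## 3 PRELIMINARIES

### 3.1 Offline RL

Consider an episodic MDP with horizon $H$, initial state $s_1$, and nonnegative rewards summing to at most $1$. Let $J(\pi)$ be the expected return of $\pi$. A *record* $(h,s,a,r,s')$ is one uniformly chosen transition of a trajectory. Its law under $\pi$ is $P^\pi$.

The learner knows a finite class $\Pi$ of Markov policies and a finite class $\mathcal F$ of $[0,1]$-valued functions $f=(f_h)_{h\le H}$. We assume $\log(|\mathcal F||\Pi|)\le d$ and $d\ge1$. With $f_{H+1}=0$, define
$$(\mathcal T^\pi f)_h(s,a)=\mathbb E[r+f_{h+1}(s',\pi)\mid h,s,a].$$
The following standard assumption is used only in Section 7.

**Assumption 3.1** (Completeness). $\mathcal T^\pi f\in\mathcal F$ for all $f\in\mathcal F$ and $\pi\in\Pi$.

### 3.2 Differential Privacy

Write $\mu\preceq_{a,b}\nu$ if $\mu(E)\le e^a\nu(E)+b$ for every event $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on every ordered pair of neighbours satisfy $\preceq_{\varepsilon,\delta}$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/100$.

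**Definition 3.2.** *Record-level neighbours* differ by the replacement of one record. *Expert-level neighbours* differ by the addition or removal of all the data of one expert.

### 3.3 Problem Setup

**Dataset.** Expert $i\in[m]$ holds $N$ independent records with unknown law $P_i$, independently of the other experts. In RL, $P_i=P^{\pi_i}$ for an arbitrary policy $\pi_i$, and we take one record per trajectory. We identify measures with their densities under a common dominating measure. For $U\subseteq[m]$, put
$$D_U=\sum_{i\in U}P_i,\qquad P_U=D_U/|U|,\qquad \bar P=P_{[m]}.$$
The Hellinger distance is $\mathrm{hel}(F,G)=\|\sqrt F-\sqrt G\|_2$.

**Definition 3.3.** The experts have *coverability at most $C$* if $\int\max_iP_i\le C$. Equivalently, some distribution $\mu$ satisfies $P_i\le C\mu$ for all $i$.

The value $C=1$ means that the $P_i$ are identical, and $C=m$ is always valid.

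**Goal.** We are given a learner $\mathcal A$ that maps $n$ records to a countable set $\mathcal Y$. We want an expert-level private algorithm whose output lies in a set $\mathcal G\subseteq\mathcal Y$ of good answers. This set may depend on the unknown population.

**Definition 3.4.** $\mathcal A$ is *$(\gamma,\beta)$-successful* if, for every $U$ with $\mathrm{hel}^2(P_U,\bar P)\le\gamma$, its output on $n$ independent records from $P_U$ lies in $\mathcal G$ with probability at least $1-\beta$.

For bounded losses, passing from $P_U$ to $\bar P$ changes excess risks by $O(\sqrt\gamma)$. So constant accuracy corresponds to constant $\gamma$. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$.

## 4 ALGORITHM

The public parameters are $n,N,\varepsilon$ and a logarithmic parameter $L$. The algorithm does not use $C$.

**Algorithm 1: $\mathrm{Run}(X,t)$**, for a multiset $X$ of records pooled from $t$ experts.

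1. Keep each record independently with probability $q_t=\min\{1,4n/(Nt)\}$, where $q_0=1$.
2. If fewer than $n$ remain, pad to size $n$ with a fixed dummy record.
3. Run $\mathcal A$ on a uniformly random ordered $n$-tuple drawn without replacement.

Given multisets $X_i$, let $X_U$ be their multiset union over $i\in U$. Let $Q_U$ be the output law of $\mathrm{Run}(X_U,|U|)$.

**Algorithm 2: ChainScore $\Psi(U)$.**

1. Call the deletion of $i$ from $V$ *stable* if $Q_V\preceq_{1,e^{-L}}Q_{V\setminus\{i\}}$, and *unstable* otherwise.
2. A *chain* deletes experts from $U$ one at a time and may stop at any point. Its score is
$$L\cdot(\text{number of unstable deletions})-(\text{number of deletions}).$$
3. Return the largest score of a chain. The empty chain has score $0$.

**Algorithm 3: Expert-level private learning.**

1. For each expert $i$, draw an independent $N_i\sim\mathrm{Poisson}(N/2)$. Let $X_i$ be its first $N_i$ records, or all of them if it has fewer.
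2. Sample a set $U$ of experts with probability proportional to $(\varepsilon/8)^{|U|}e^{-\Psi(U)}$.
3. Release only the output of $\mathrm{Run}(X_U,|U|)$.

## 5 PRIVACY ANALYSIS

**Theorem 5.1.** *For every learner $\mathcal A$, Algorithm 3 is $(\varepsilon,e^{-L})$ expert-level DP.*

*Proof.* Condition on the independent draws in line 1. Put $\zeta=\varepsilon/8$ and $w(U)=e^{-\Psi(U)}$. Both $w(U)$ and $Q_U$ depend only on the data of the experts in $U$.

A chain from $U\cup\{i\}$ may start by deleting $i$. Hence $w(U\cup\{i\})\le e\,w(U)$ always, and $w(U\cup\{i\})\le e^{1-L}w(U)$ if that deletion is unstable. In both the stable and the unstable case,
$$w(U\cup\{i\})\,Q_{U\cup\{i\}}(E)\le w(U)\big(e^2Q_U(E)+e^{1-L}\big).$$
For a set $S$ of experts, define
$$F_S(E)=\sum_{U\subseteq S}\zeta^{|U|}w(U)Q_U(E),\qquad Z_S=F_S(\mathcal Y).$$
The output law is $F_S/Z_S$. For $S'=S\cup\{i\}$, split the sum according to whether $U$ contains $i$. This gives
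$$F_S(E)\le F_{S'}(E)\le(1+e^2\zeta)F_S(E)+\zeta e^{1-L}Z_S,\qquad Z_S\le Z_{S'}\le(1+e\zeta)Z_S.$$
Dividing proves both directions, since $1+e^2\zeta\le e^\varepsilon$ and $e\zeta\le1$. ∎

## 6 UTILITY ANALYSIS

Let $c_\star$ be a sufficiently large absolute constant. Throughout this section, the experts have coverability at most $C$, and
$$N\ge L\ge c_\star\log\frac{2mnN}{\delta},\qquad \mathcal A\text{ is record-level }(1,\delta_0)\text{-DP with }\delta_0=e^{-10L^2}.\tag{1}$$
We also fix $\gamma\in(0,1]$ and $\kappa\in[1/N,C]$ such that
$$m\ge\frac{L^{10}}{\varepsilon}\left(\sqrt{\frac{(C-1)n}{\gamma}}+n\sqrt{\frac{C}{\kappa N}}+\frac C\gamma\right).\tag{2}$$
Define
$$\sigma=\frac{\varepsilon}{8+\varepsilon},\qquad m_0=\sigma m,\qquad t_0=\Big\lfloor\frac{m_0}{8L}\Big\rfloor,\qquad K=\frac{L^7(C-1)n}{m_0}.$$
Without the penalty $\Psi$, Algorithm 3 would include each expert independently with probability $\sigma$. We call this law $\mathrm{Ber}(\sigma)$.

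The main observation concerns Poisson samples. Given the pool $X_U$, each record $x$ belongs to expert $i$ independently with probability $P_i(x)/D_U(x)$. Deleting an expert is therefore a random thinning of the pool. The thinning probabilities are unknown, but only the analysis uses them.

**Lemma 6.1.** *Fix $t>t_0$, a list $X$ of at most $mN$ records, and numbers $p_x\in[0,1]$ with*
$$q_t\sum_{x\in X}(p_x-1/t)^2\le L^{-3}.$$
*Let $R$ contain each $x\in X$ independently with probability $p_x$. Then*
$$\Pr\big[\,|R|\le N\text{ and }\mathrm{Run}(X,t)\not\preceq_{1,e^{-L}}\mathrm{Run}(X\setminus R,t-1)\big]\le e^{-8L^2}.$$

Unusual experts can violate this hypothesis, and deleting some experts can make others unusual. The next lemma bounds the total effect along any order.

**Lemma 6.2.** *For distinct experts $i_1,\dots,i_T$, let $U_t=\{i_1,\dots,i_t\}$ and $p_t=P_{i_t}/D_{U_t}$, with $0/0=0$. Then*
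$$\sum_{t=1}^T\int D_{U_t}\,(p_t-1/t)^2\le(C-1)\sum_{t=1}^T\frac1t.$$

Together, these lemmas control the chain score.

**Lemma 6.3.** *Let the $X_i$ be independent Poisson processes with intensities $(N/2)P_i$. Let $\mathcal R$ be the event that, for every $i$, we have $|X_i|\le N$ and $P_i(x)>e^{-L}\bar P(x)$ for all $x\in X_i$. For each fixed $U$ with $|U|\ge m_0/2$,*
$$\Pr[\mathcal R\text{ and }\Psi(U)>K]\le4me^{-L}.$$

We also need a random set of experts to represent the population, with a tail strong enough to survive reweighting.

**Lemma 6.4.** *If $U\sim\mathrm{Ber}(\sigma)$, then $\mathbb E\exp\big(\tfrac14\mathrm{hel}^2(D_U,m_0\bar P)\big)\le e^{C/2}$.*

**Theorem 6.5** (Main theorem). *Assume (1) and (2), and let $\mathcal A$ be $(\gamma,\beta)$-successful with $e^{-n/4}\le\beta<1$. Then Algorithm 3 is $(\varepsilon,\delta)$ expert-level DP, and*
$$\Pr[\text{output}\notin\mathcal G]\le\delta+\min\Big\{4\beta+\kappa,\ \frac{2+\kappa}{\log(1/\beta)}\Big\}.$$

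*Proof Sketch:* By Lemma 6.3, the penalty raises the probability of any set by a factor of at most $2e^K$. By Lemma 6.4, the selected mixture remains close to $\bar P$. The selection depends on the data, but the learner sees only a small fraction of the pool, which dilutes this dependence. Appendix A gives the full proofs. ∎

There are two useful choices of $\kappa$. For a learner with small constant failure probability, take $\kappa$ to be a small constant. For a high-confidence learner, meaning $\beta\le e^{-40C}$, take $\kappa=C$. The middle term of (2) is then $n/\sqrt N$, as in the abstract.

**Note on Convex Learning:** For convex $1$-Lipschitz losses on the unit ball of $\mathbb R^k$, Bassily et al. (2019) give a $(1,\delta_0)$-DP learner with expected excess risk $O(n^{-1/2}+\sqrt{k\log(1/\delta_0)}/n)$. Round its output to a grid and apply Theorem 6.5. For constant $C$ and accuracy, $\tilde O(k^{1/4}/\varepsilon)$ experts with $\tilde O(\sqrt k)$ records each suffice. The standard bound for expert-level DP-SGD is $\tilde O(\sqrt k/\varepsilon)$.

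## 7 THE NUMBER OF EXPERTS IN OFFLINE RL

Fix $B\ge1$ and $\alpha\in(0,1)$. Call a policy $\hat\pi$ *good* if
$$J(\hat\pi)\ge J(\pi)-\alpha\quad\text{for every }\pi\in\Pi\text{ with }P^\pi\le B\bar P.$$
This is single-policy concentrability for the whole population. No individual expert has to cover the comparator.

**Lemma 7.1.** *Under Assumption 3.1, let $\varepsilon_0\le1$ and $n\ge cBH^2(d+\log(1/\beta))/(\varepsilon_0\alpha^2)$, for a large absolute constant $c$. There is a learner that is $(\varepsilon_0,0)$-DP under replacement, addition or removal of a record and has the following guarantee. Given $n$ independent records from the MDP whose average law $P$ satisfies $\mathrm{hel}^2(P,\bar P)\le\alpha/(8BH)$, it returns a good policy with probability at least $1-\beta$.*

**Theorem 7.2.** *Under Assumption 3.1, an $(\varepsilon,\delta)$ expert-level DP algorithm returns a good policy with probability at least $0.9$ using $O(BH^2d/(\varepsilon\alpha^2))$ experts. If the experts have coverability at most $C\le d$, it also suffices to have*
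$$m=\tilde O\left(\frac B\varepsilon\left[\frac H\alpha+\Big(\frac H\alpha\Big)^{3/2}\sqrt{(C-1)d}+\Big(\frac H\alpha\Big)^{2}\frac d{\sqrt N}\right]\right).$$

*Proof.* For the first bound, apply Lemma 7.1 with $\varepsilon_0=\varepsilon$ to one record per expert. This also proves the second bound when $N<L$.

Otherwise, use Lemma 7.1 with $\varepsilon_0=1$ and $\beta=e^{-40d}$, so that $n=\Theta(BH^2d/\alpha^2)$ and $n\ge160d$. Apply Theorem 6.5 with $\gamma=\alpha/(8BH)$ and $\kappa=C$. The failure probability is at most $\delta+3/40<0.1$. Substituting into (2) and using $C\le1+\sqrt{(C-1)d}$ gives the bound. ∎

**Theorem 7.3.** *Let $H=2$, $B=4$, $\alpha=1/10$, $d\ge4$, $C\ge1$ and $\delta\le\varepsilon/d$. Suppose an $(\varepsilon,\delta)$ expert-level DP algorithm receives $N$ full trajectories from each of $m$ experts. Suppose it returns a good policy with probability at least $0.9$ whenever Assumption 3.1 holds and the coverability is at most $C$. Then*
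$$m=\Omega\left(\frac1\varepsilon\min\Big\{d,\ 1+\sqrt{(C-1)d}+\frac d{\sqrt N}\Big\}\right).$$

Theorems 7.2 and 7.3 match up to logarithms for every $C$ and $N$. This task has record-level sample complexity $n=O(d)$. So, for constant $\gamma$ and $C\le n$, no general reduction can improve the high-confidence form of Theorem 6.5 by more than logarithmic factors.

## 8 CONCLUSION

Overlap between experts reduces the number of experts needed for privacy to the square root of the record-level sample complexity. This holds for general tasks, without access to the experts' policies, and it is optimal in general. Natural next questions are efficient implementations for particular learners, and the sharp dependence on horizon and accuracy.

## A Theorem Proofs

In A.1–A.5, we use freely that $L$ exceeds a large absolute constant. Since $\sigma\ge\varepsilon/9$, the number $m_0$ is at least $L^9$ times the bracket in (2). Consequently,
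$$\max\{C,K,L\}\le\frac{\gamma m_0}{L^8},\qquad t_0\ge\frac{m_0}{16L}\ge L^7,\qquad q_t=\frac{4n}{Nt}\le\frac{1}{L^7\sqrt N}\quad(t\ge t_0).\tag{3}$$

### A.1 Proof of Lemma 6.1

We use the following moment bound twice.

**Lemma A.1.** *Let $\ell\ge1$, and let $W_1,\dots,W_k$ be martingale differences under a law $\mathbb Q$, with $|W_j|\le1/(72\ell)$. Suppose their conditional variances are bounded by constants summing to at most $1/(72\ell)$. If $\mathbb P$ has density $\Lambda=\prod_j(1+W_j)$ with respect to $\mathbb Q$, then $\mathbb Q\preceq_{1/4,e^{-\ell}}\mathbb P$.*

*Proof.* For $|w|\le1/(72\ell)$ we have $(1+w)^{-8\ell-2}\le2$. Taylor's theorem gives
$$(1+w)^{-8\ell}\le1-8\ell w+72\ell^2w^2.$$
Successive conditioning yields $\mathbb E_{\mathbb Q}\Lambda^{-8\ell}\le e^\ell$. By Markov's inequality, $\mathbb Q(\Lambda<e^{-1/4})\le e^{-\ell}$. Outside this event, $\mathbb Q\le e^{1/4}\mathbb P$. ∎

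Lines 2–3 of Algorithm 1 are $(1,\delta_0)$-DP under the addition or removal of one kept record $x$. If the smaller input needs padding, the padded lists differ in one entry. Otherwise, draw the tuple from the larger input and replace $x$, if present, by a uniformly random unused record. This couples the two uniform tuples so that they differ in at most one position.

Write $q=q_t$ and $q'=q_{t-1}=qt/(t-1)$. Let $F$ be the law of $\mathrm{Run}(X,t)$, let $G(R)$ be the law of $\mathrm{Run}(X\setminus R,t-1)$, and put $\bar G=\mathbb E_RG(R)$.

**Step 1: comparing $F$ with $\bar G$.** Under $\bar G$, records are kept independently with probabilities
$$q'(1-p_x)=q(1-u_x),\qquad u_x=\tfrac t{t-1}(p_x-1/t).$$
The hypothesis gives $q\sum_xu_x^2\le4L^{-3}$.

Call $x$ *heavy* if $|u_x|>1/(144L)$. Since $u_x\ge-1/(t-1)$, (3) shows that heavy records have $u_x>0$. Under either sampling scheme, the expected number of heavy records kept is therefore at most $4L^{-3}(144L)^2\le1/20$.

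Let $F^0$ and $\bar G^0$ be the corresponding laws when heavy records are never kept. If $k$ is the number of heavy records kept under $F$, then $\mathbb Ee^k\le e^{1/10}$. Group privacy gives
$$F(E)\le e^{1/10}\big(F^0(E)+\delta_0\big).$$
Under $\bar G$, no heavy record is kept with probability at least $19/20$. Hence $\bar G^0(E)\le e^{1/10}\bar G(E)$.

For any other record, the likelihood ratio of $\mathrm{Ber}(q(1-u_x))$ to $\mathrm{Ber}(q)$ is $1+W_x$. Under $\mathrm{Ber}(q)$,
$$\mathbb EW_x=0,\qquad |W_x|\le|u_x|,\qquad \mathbb EW_x^2=\frac{qu_x^2}{1-q}\le2qu_x^2.$$
Lemma A.1 with $\ell=2L$, followed by post-processing, gives $F^0\preceq_{1/4,e^{-2L}}\bar G^0$. Combining the three comparisons,
$$F\preceq_{1/2,\,2e^{-2L}}\bar G.\tag{4}$$

**Step 2: comparing $\bar G$ with $G(R)$.** If $\sum_xp_x>L^3N$, a Chernoff bound gives $\Pr[|R|\le N]\le e^{-8L^2}$, and the lemma follows. So assume $\sum_xp_x\le L^3N$.

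Identify $R$ with its independent bits $R_1,R_2,\dots$. Each record is kept with probability at most $q'$. Thus $G$ is $(\xi,\delta_0)$-DP in each bit, where $\xi=2L^{-7}N^{-1/2}\ge2q'$.

Let $g_j^b$ be the average of $G$ over the bits after $j$, with $R_{<j}$ fixed and the $j$th bit set to $b$. Put $g_j=g_j^{R_j}$ and $g_0=\bar G$. Then $g_{j-1}=(1-p_j)g_j^0+p_jg_j^1$.

Call step $j$ *irregular* for an output $y$ if $y\in E_0\cup E_1$, where
$$E_b=\{y:g_j^b(y)>e^{2\xi}g_j^{1-b}(y)\}.$$
Privacy gives $g_j^b(E_b)\le e^{-\xi}g_j^b(E_b)+\delta_0$. Therefore
$$g_j^{1-b}(E_b)\le g_j^b(E_b)\le2\delta_0/\xi.$$
Let $\mathbb J$ be the law of $(R,y)$ with $y\sim G(R)$, and let $\mathbb I$ be the product of its marginals. Under $\mathbb J$, the law of $y$ given $R_{<j}$ is $g_{j-1}$. So the $\mathbb J$-probability of any irregular step is at most $4mN\delta_0/\xi$.

If none of the steps $1,\dots,j$ is irregular, set
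$$W_j=\frac{g_j(y)}{g_{j-1}(y)}-1=(R_j-p_j)\frac{g_j^1(y)-g_j^0(y)}{g_{j-1}(y)}.$$
Otherwise set $W_j=0$. Which case applies is determined by $(y,R_{<j})$. Hence the $W_j$ are martingale differences under $\mathbb I$, with $|W_j|\le3\xi$ and conditional variances at most $9\xi^2p_j$. These variance bounds sum to at most $36L^{-11}$.

Apply Lemma A.1 with $\ell=10L^2$ to the probability measure $\prod_j(1+W_j)\,\mathbb I$. This measure agrees with $\mathbb J$ on the event that no step is irregular, so the two also give the same mass to its complement. We obtain $\mathbb I\preceq_{1/4,b}\mathbb J$, where
$$b=e^{-10L^2}+4e^{1/4}mN\delta_0/\xi\le e^{-9L^2}.$$
Equivalently,
$$\mathbb E_R\sum_y\big(\bar G(y)-e^{1/4}G(R)(y)\big)_+\le b.$$
By Markov's inequality, $\bar G\preceq_{1/4,e^{-2L}}G(R)$ except with probability $e^{-8L^2}$. Together with (4), this gives $F\preceq_{1,e^{-L}}G(R)$. ∎

### A.2 Proof of Lemma 6.2

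The $t$th summand equals $\int P_{i_t}^2/D_{U_t}-1/t$. Fix a record $x$, and write $a_t=P_{i_t}(x)$ and $k_t(u)=|\{j\le t:a_j>u\}|$. We have $\int_0^{a_t}k_t(u)\,du\le a_1+\dots+a_t$. Cauchy–Schwarz then gives
$$\frac{a_t^2}{a_1+\dots+a_t}\le\int_0^{a_t}\frac{du}{k_t(u)}.$$
For fixed $u$, the values $k_t(u)$ at the indices with $a_t>u$ are $1,2,3,\dots$. Therefore
$$\sum_t\frac{a_t^2}{a_1+\dots+a_t}\le\Big(\max_ta_t\Big)\sum_{t=1}^T\frac1t.$$
Integrating over $x$ and subtracting $\sum_t1/t$ proves the lemma. ∎

### A.3 Proof of Lemma 6.3

Let $T=|U|$. Fix a chain $U=U_T\supset\dots\supset U_{T-k}$ with $k\ge1$ and $T-k\ge t_0$. Its steps are indexed by $I=\{T-k+1,\dots,T\}$, and step $t$ deletes $i_t$ from $U_t$. Put
$$p_t=P_{i_t}/D_{U_t},\qquad V_t=q_t\sum_{x\in X_{U_t}}(p_t(x)-1/t)^2.$$

**Few steps have large $V_t$.** Extend the chain to an ordering of $U$. Lemma 6.2 and (3) give
$$\mathbb E\sum_{t\in I}V_t\le\frac{2n}{t_0}(C-1)(1+\log m)\le\mu:=\frac{32L^2(C-1)n}{m_0}.$$
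We can write
$$\sum_{t\in I}V_t=\sum_{j\in U}\sum_{x\in X_j}f_j(x),\qquad f_j=\sum_{t\in I:\,j\in U_t}q_t(p_t-1/t)^2.$$
The indices in the last sum form an interval $[t_1,T]$. For $t>t_1$ we have $p_t\le\log(D_{U_t}/D_{U_{t-1}})$, and always $(p_t-1/t)^2\le p_t+t^{-2}$. On $\mathcal R$, every $x\in X_j$ thus satisfies
$$f_j(x)\le L^{-7}\Big(2+\log\frac{m\bar P(x)}{P_j(x)}\Big)\le2L^{-6}.$$
Let $Y$ be the same double sum with each $f_j$ truncated at $2L^{-6}$, and let $\theta=L^6/2$. The exponential formula for Poisson processes and the bound $e^u-1\le2u$ on $[0,1]$ give $\mathbb Ee^{\theta Y}\le e^{2\theta\mu}$. Hence $Y\le2\mu+2kL^{-5}$ except with probability $e^{-kL}$. When this bound and $\mathcal R$ both hold,
$$|\{t\in I:V_t>L^{-3}\}|\le2L^3\mu+\frac{2k}{L^2}\le\frac KL+\frac k{4L}.\tag{5}$$

**Few other steps are unstable.** Call step $t$ an *accident* if it is unstable although $V_t\le L^{-3}$, $|X_{U_t}|\le mN$ and $|X_{i_t}|\le N$.

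Condition on the pool $X_{U_t}$, without its expert labels, and on the already deleted samples $X_{i_{t+1}},\dots,X_{i_T}$. This determines $V_t$ and which of the steps $T,\dots,t+1$ are accidents. By the Poisson marking theorem, $X_{i_t}$ contains each $x\in X_{U_t}$ independently with probability $p_t(x)$. Lemma 6.1 bounds the conditional probability of an accident by $e^{-8L^2}$. Therefore
$$\Pr[\text{at least }k/(4L)\text{ accidents}]\le2^ke^{-2kL}\le e^{-kL}.\tag{6}$$

**All chains.** There are at most $m^k$ chains of length $k$, and $\sum_{k\ge1}2m^ke^{-kL}\le4me^{-L}$. Outside an event of this probability, on $\mathcal R$, (5) and (6) show that every chain with $T-k\ge t_0$ has score at most $K-k/2$.

A longer chain gains at most $(L-1)t_0$ after reaching size $t_0$. Its score is thus at most
$$K-(T-t_0)/2+(L-1)t_0\le K,$$
because $T\ge m_0/2$ and $Lt_0\le m_0/8$. ∎

### A.4 Proof of Lemma 6.4

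Let $U'$ be an independent copy of $U$. Squared Hellinger distance is convex in each argument, and $\mathbb ED_{U'}=m_0\bar P$. By Jensen's inequality, it suffices to bound $\mathbb E\exp(\mathrm{hel}^2(D_U,D_{U'})/4)$.

Condition on $\Delta=U\triangle U'$. Then $D_U-D_{U'}=\sum_{i\in\Delta}s_iP_i$ with independent uniform signs $s_i$. Hence
$$\mathrm{hel}^2(D_U,D_{U'})\le\int\frac{(D_U-D_{U'})^2}{D_U+D_{U'}}\le s^\top Ms,\qquad M_{ij}=\int\frac{P_iP_j}{D_\Delta}.$$
The matrix $M$ is positive semidefinite, with nonnegative entries and row sums $1$. Its eigenvalues $\lambda_j$ therefore lie in $[0,1]$. Also, $\operatorname{tr}M\le\int\max_iP_i\le C$. For a standard Gaussian vector $g$,
$$\mathbb E_se^{s^\top Ms/4}=\mathbb E_{g,s}e^{g^\top M^{1/2}s/\sqrt2}\le\mathbb E_ge^{g^\top Mg/4}=\prod_j(1-\lambda_j/2)^{-1/2}\le e^{C/2}.\qquad∎$$

### A.5 Proof of Theorem 6.5

Privacy follows from Theorem 5.1. For utility, replace the $X_i$ by independent Poisson processes with intensities $(N/2)P_i$. This costs at most $me^{-N/6}$ in total variation. We also have $\Pr[\mathcal R^c]\le me^{-N/6}+mNe^{-L}$.

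**The selected set is representative.** Call $U$ *typical* if $\mathrm{hel}^2(D_U,m_0\bar P)\le\gamma m_0/16$. The triangle inequality in $L^2$ then gives $|U|\ge m_0/2$ and
$$\mathrm{hel}(P_U,\bar P)\le2\,\mathrm{hel}(D_U,m_0\bar P)/\sqrt{m_0}\le\sqrt\gamma.$$
By Lemma 6.4 and (3),
$$\Pr_{U\sim\mathrm{Ber}(\sigma)}[U\text{ is not typical}]\le e^{C/2-\gamma m_0/64}\le e^{-K-L}.\tag{7}$$
Call $X=(X_i)_i$ *favourable* if $\Pr_{U\sim\mathrm{Ber}(\sigma)}[\Psi(U)\le K]\ge1/2$. Lemma 6.3, (7) and Markov's inequality show that $X$ is favourable except with probability $\Pr[\mathcal R^c]+10me^{-L}$.

For favourable $X$, the law of $U$ in Algorithm 3 has density at most $2e^K$ with respect to $\mathrm{Ber}(\sigma)$. By (7), $U$ is then typical except with probability $2e^{-L}$.

Let $\mathcal E$ be the event that $X$ is favourable and $U$ is typical. By (1), $\Pr[\mathcal E^c]$ and the Poisson approximation together cost at most $\delta$.

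**The selection does not spoil the sample.** Let $\phi(X,U)=Q_U(\mathcal Y\setminus\mathcal G)$ and $k=\lfloor Nm_0/(8n)\rfloor$. By (3), $k\ge Nm_0/(16n)$.

Fix a typical $U$, so that $kq_{|U|}\le1$. Independently give each record of $X_U$ at most one of $k$ colours, each with probability $q_{|U|}$. The colour classes are independent Poisson processes of intensity $2nP_U$. Apply lines 2–3 of Algorithm 1 independently to each class.

A class has fewer than $n$ records with probability at most $e^{-n/4}\le\beta$. So the $k$ failure indicators are independent, with means at most $2\beta$. Given $X$, each has mean $\phi(X,U)$. For every $\theta>0$, Jensen's inequality gives
$$\mathbb E_Xe^{\theta k\phi(X,U)}\le b_\theta^k,\qquad b_\theta=1+2\beta(e^\theta-1).$$
Now let $(X,U)$ follow Algorithm 3. The density bound gives
$$\exp\big(\theta k\,\mathbb E[\phi\mathbf 1_{\mathcal E}]\big)\le\mathbb Ee^{\theta k\phi\mathbf 1_{\mathcal E}}\le1+2e^Kb_\theta^k\le3e^Kb_\theta^k.$$
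By (2) and $\kappa\ge1/N$,
$$\frac{K+\log3}{k}\le\frac{16L^7Cn^2}{Nm_0^2}+\frac{32n}{Nm_0}\le\kappa.$$
Thus $\mathbb E[\phi\mathbf 1_{\mathcal E}]\le(\kappa+\log b_\theta)/\theta$. The choices $\theta=1$ and $\theta=\log(1/\beta)$ give the two bounds. ∎

### A.6 Proof of Lemma 7.1

For a record $x=(h,s,a,r,s')$, put $\ell_{f,\pi}(g;x)=(g_h(s,a)-r-f_{h+1}(s',\pi))^2\in[0,4]$. With $\lambda=\alpha n/(8BH^2)$, define
$$\hat{\mathcal E}(f,\pi)=\max_{g\in\mathcal F}\sum_x\big[\ell_{f,\pi}(f;x)-\ell_{f,\pi}(g;x)\big],\qquad u(\pi)=\min_{f\in\mathcal F}\big[\lambda f_1(s_1,\pi)+\hat{\mathcal E}(f,\pi)\big].$$
One record changes $u$ by at most $8$. Sample $\hat\pi\in\Pi$ with probability proportional to $e^{\varepsilon_0u(\pi)/16}$, and put $\iota=d+\log(1/\beta)$. This exponential mechanism is $(\varepsilon_0,0)$-DP. With probability at least $1-\beta/2$, it satisfies $u(\hat\pi)\ge\max_\pi u(\pi)-O(\iota/\varepsilon_0)$ (McSherry and Talwar, 2007).

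Let $g^*=\mathcal T^\pi f$. Given $(h,s,a)$, the difference $\ell_{f,\pi}(g;x)-\ell_{f,\pi}(g^*;x)$ has mean $(g-g^*)^2$ and second moment at most $16(g-g^*)^2$. By Bernstein's inequality and a union bound, with probability at least $1-\beta/2$, all $f,g,\pi$ satisfy
$$\sum_x\big[\ell_{f,\pi}(g;x)-\ell_{f,\pi}(g^*;x)\big]\ge\frac n2\|g-g^*\|_{L^2(P)}^2-O(\iota).\tag{8}$$
By completeness, the action-value function $f^\pi$ lies in $\mathcal F$. It is fixed by $\mathcal T^\pi$, so (8) gives $\hat{\mathcal E}(f^\pi,\pi)\le O(\iota)$. Therefore $u(\hat\pi)\le\lambda J(\hat\pi)+O(\iota)$.

Now let $P^\pi\le B\bar P$ and $f\in\mathcal F$. Put $\Delta=f-\mathcal T^\pi f\in[-1,1]$ and $v=\|\Delta\|_{L^2(P)}$. By (8) with $g=f$, we have $\hat{\mathcal E}(f,\pi)\ge nv^2/2-O(\iota)$.

The set $\{P<\bar P/4\}$ has $\bar P$-mass at most $4\,\mathrm{hel}^2(P,\bar P)\le\alpha/(2BH)$. Outside it, $P^\pi\le4BP$. Telescoping along a trajectory gives
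$$|f_1(s_1,\pi)-J(\pi)|=H\,|\mathbb E_{P^\pi}\Delta|\le2H\sqrt B\,v+\alpha/2.$$
Minimizing over $v$,
$$u(\pi)\ge\lambda(J(\pi)-\alpha/2)-2\lambda^2BH^2/n-O(\iota)=\lambda(J(\pi)-3\alpha/4)-O(\iota).$$
Hence $J(\pi)-J(\hat\pi)\le3\alpha/4+O(\iota/(\varepsilon_0\lambda))\le\alpha$. ∎

### A.7 Proof of Theorem 7.3

**The environment.** Choose an integer $1\le R\le\min\{m,d/4\}$, and put $M=\lfloor d/(4R)\rfloor\ge d/(8R)$. The first action selects a room $k\in[R]$, earns no reward, and leads to a state $(k,j)$ with $j$ uniform in $[M]$. The second action $a\in\{-1,0,1\}$ earns $(1+a\theta_{kj})/2$. The unknown signs $\theta_{kj}$ are independent and uniform.

Let $\Pi$ consist of the $3^{RM}$ policies that choose a uniform room and then act deterministically. Let $\mathcal F_2$ contain the $2^{RM}$ possible reward functions, and let $\mathcal F_1$ contain their backups under $\Pi$. Then $\mathcal F=\mathcal F_1\times\mathcal F_2$ is complete, and $\log(|\mathcal F||\Pi|)\le RM\log36\le d$.

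**The experts.** Fix $0<\eta\le10^{-3}$, with $\eta=10^{-3}$ whenever $R>1$. Each state $(k,j)$ is independently *contested* with probability $\eta$. Draw $\varphi_{kj}$ uniformly from $(0,1)$ at contested states, and set $\varphi_{kj}=1$ elsewhere. Let $p(\varphi)=3\varphi^2-2\varphi^3$.

Assign the experts to rooms as evenly as possible, so that each room has between $m/(2R)$ and $2m/R$ experts. An expert always enters its own room. At $(k,j)$, it plays $x\theta_{kj}$ for a coin $x\sim\mathrm{Ber}(p(\varphi_{kj}))$. We use two populations.

- **Population I:** Each expert tosses one coin per state of its room in advance. Its policy is deterministic.
- **Population II:** $R=1$, and a fresh coin is tossed on every visit. All experts have the same policy.

Let $\nu$ be the expected number of coins an expert tosses at a state of its room. It is $1$ in Population I and $N/M$ in Population II.

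With probability at least $0.99$, at most $100\eta RM$ states are contested. On this event, Population I has coverability at most $R(1+50\eta)$. Population II always has coverability $1$. Our final choices of $R$ and $\eta$ keep these values at most $C$.

On the same event, consider the policy in $\Pi$ that plays the experts' most likely action at each state. It satisfies $P^\pi\le4\bar P$ and $2J(\pi)-1\ge0.9$. So $v=2J(\hat\pi)-1$ satisfies
$$\mathbb Ev\ge0.89\cdot0.7-0.11>1/2.\tag{9}$$

**Accuracy forces correlation.** Suppose $\hat\pi$ enters room $k$ with probability $u_k$ and has mean action $\hat a_{kj}$ at $(k,j)$. Then
$$Mv=\sum_{k,j}y_{kj},\qquad y_{kj}=u_k\hat a_{kj}\theta_{kj},\qquad |y_{kj}|\le u_k.$$
The function $g(\varphi)=\mathbb E[y_{kj}\mid\varphi_{kj}=\varphi]$ is a polynomial. It has $g(0)=0$, because at $\varphi=0$ the data do not depend on $\theta_{kj}$. Since $\Pr[\varphi_{kj}>\varphi]=1-\eta\varphi$ on $(0,1)$,
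$$\mathbb Ey_{kj}=\int_0^1g'(\varphi)(1-\eta\varphi)\,d\varphi.$$
The score of a coin $x$ is $p'(\varphi)(x-p(\varphi))/[p(\varphi)(1-p(\varphi))]$. It has mean zero and variance $36/((3-2\varphi)(1+2\varphi))\le12$.

For expert $i$ in room $k$, let $\chi_{ij}$ be the sum of the scores of its coins at a contested state $(k,j)$. Differentiating the law of the coins gives
$$g'(\varphi)=\sum_{i\text{ in room }k}\mathbb E[y_{kj}\chi_{ij}\mid\varphi_{kj}=\varphi].$$
Put $\xi_{ij}=\eta^{-1}(1-\eta\varphi_{kj})\chi_{ij}$ at contested states and $\xi_{ij}=0$ elsewhere. With $Z_i=\sum_jy_{kj}\xi_{ij}$, we obtain
$$M\,\mathbb Ev=\sum_i\mathbb EZ_i.\tag{10}$$

**Privacy limits correlation.** Define $Z_i'$ and $u_k'$ in the same way from a run without expert $i$, keeping the same $\xi_{ij}$. Condition on $\theta$, $\varphi$ and the output of that run. The $\xi_{ij}$ are then centred and uncorrelated across $j$, with second moments at most $12\nu/\eta^2$. If $M_k$ counts the contested states of room $k$, it follows that
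$$\mathbb EZ_i'=0,\qquad \mathbb E|Z_i'|\le\frac{\sqrt{12\nu}}\eta\,\mathbb E\big[u_k'\sqrt{M_k}\big],\qquad \mathbb E\sum_j|\xi_{ij}|\le M\sqrt{12\nu}.$$
If $R=1$, use $\mathbb E\sqrt{M_1}\le\sqrt{\eta M}$. If $R>1$, then $\eta$ is a constant, and we use $M_k\le M$, $\mathbb Eu_k'\le e\,\mathbb Eu_k+\delta$, $\sum_ku_k=1$ and $\delta\le1/R$. In both cases,
$$\sum_i\mathbb E|Z_i'|=O\Big(\frac mR\sqrt{\nu M/\eta}\Big).$$
Now fix the parameters, coins and data. As a function of the output, $Z_i$ is bounded in absolute value by $\sum_j|\xi_{ij}|$. Apply privacy to its positive and negative parts, and then average:
$$\mathbb EZ_i\le\mathbb EZ_i'+2\varepsilon\,\mathbb E|Z_i'|+2\delta\,\mathbb E\sum_j|\xi_{ij}|.$$
Summing over $i$, and using (9), (10) and $\delta M\le\varepsilon/R$, gives
$$m=\Omega\Big(\frac R\varepsilon\sqrt{\eta M/\nu}\Big).\tag{11}$$

**Choice of parameters.** We apply (11) three times.

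- Population II with $\eta=10^{-3}$ gives $m=\Omega(d/(\varepsilon\sqrt N))$.
- If $1<C\le2$, Population I with $R=1$ and $\eta=(C-1)/1000$ gives $m=\Omega(\sqrt{(C-1)d}/\varepsilon)$.
- If $C>2$, Population I with $\eta=10^{-3}$ and $R=\min\{\lfloor C/2\rfloor,\lfloor d/4\rfloor,m\}$ gives $m=\Omega(\sqrt{Rd}/\varepsilon)$. Each of the three possible values of $R$ implies $m=\Omega(\min\{\sqrt{Cd},d\}/\varepsilon)$.

Finally, take one room and no contested states. Inequality (9) still holds, whereas $\mathbb Ev=0$ on the empty dataset. Adding one expert changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Hence $1/2\le4\varepsilon m$, so $m=\Omega(1/\varepsilon)$. The largest of these lower bounds gives the theorem. ∎
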